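# Latency and Network Tradeoffs for Symmetric Matrix Computations

Claude

*Autonomous unpublished manuscript*

## Abstract

Triangle block distributions attain the parallel bandwidth lower bounds for SYRK, SYR2K and SYMM, including the leading constant, but the known algorithms use polynomially many messages and partners per processor. We determine how much of this is necessary. We consider atomic algorithms on $P$ processors that communicate only matrix entries and partial sums and that distribute the $n_1\times n_2$ non-symmetric matrices evenly. Our main results concern the 2D regime $n_2\sqrt P=o(n_1)$.

If SYRK or SYR2K is limited to $L$ rounds and $2^L/\sqrt P\to z>\sqrt{3/2}$, the optimal bandwidth cost is $\Phi(z)+o(1)$ times the unrestricted optimum. Here $\Phi$ is an explicit function that decreases from $\sqrt{3/2}$ to $1$. For $z<\sqrt{3/2}$ the ratio is unbounded. Thus $\frac12\log_2P+\omega(1)$ rounds are necessary and sufficient for the optimal constant.

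On a network of average degree at most $2\delta$, with $\delta\ge2$ fixed and forwarded words counted, the ratio is asymptotically at least $\sqrt{\delta/(\delta-1)}$. On the $d$-dimensional torus with equal sides and $d\ge3$, it tends to exactly $\sqrt{d/(d-1)}$.

The same results hold for SYMM when its input and output phases are counted separately. In the 3D regime, $O(\log P)$ messages suffice for the optimal bandwidth constant.

## I. Introduction

Symmetry reduces the communication cost of a matrix computation by a constant factor. Al Daas et al. [1] determine this factor for SYRK, SYR2K and SYMM. Each of these involves one symmetric $n_1\times n_1$ matrix and $m\in\{1,2\}$ non-symmetric $n_1\times n_2$ matrices. When the symmetric matrix is much the largest operand, the optimal bandwidth cost on $P$ processors is, to leading order,
$$W_2=\frac{mn_1n_2}{\sqrt P}.$$
Their algorithms identify processors with the lines of an affine plane and row blocks with its points. Almost every two processors then share one small row block, and the data is exchanged by an All-to-All with $P-1$ messages per processor.

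General matrix multiplication needs nothing comparable. Its optimal constant is attained by All-Gather and Reduce-Scatter collectives along the axes of a processor grid [4]. These can be run with $O(\log P)$ messages, or between neighbors on a torus. We therefore ask: *how much of the saving from symmetry survives when the number of messages or of network links is limited?*

There is an obstruction specific to the symmetric case. To attain $W_2$, a processor must be assigned almost every pair of the rows it sees. However, two rows that arrive from the same neighbor have also been seen together by that neighbor, and the pair is useful to only one of the two processors. Large messages and heavily used links therefore waste bandwidth.

In §IV we turn this observation into an inequality that allows arbitrary routing, and we derive lower bounds in terms of rounds and of links. In §V we match the first bound, using triangle blocks made of a few large row blocks. In §VI we match the second on tori. A new distribution is unavoidable: with the affine one, $O(\log P)$ rounds force a bandwidth loss of $\Omega(\log P/\log\log P)$, and a torus forces a polynomial loss (Theorem 4). We combine the bounds and treat the 3D regime in §VII.

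Table I summarizes the results. Optimality always refers to the conventional algorithms defined in §III. We make no claim about Strassen-like algorithms or encoded messages.

| Scheme | Rounds | Network | Limit of $W/W_2$ |
|---|---|---|---|
| Symmetric block cyclic [5], with All-Gathers | $O(\log P)$ | complete | $\sqrt2$ |
| Two-stride shifts [7] | $\Theta(\sqrt P)$ | degree 4 | $\sqrt2$ |
| Shifts by a perfect difference set [7], [8] | $\Theta(\sqrt P)$ | degree $\Theta(\sqrt P)$ | $1$ |
| Affine triangle blocks [1], [3] | $P-1$ | complete | $1$ |
| This paper | $\log_2(z\sqrt P)$, $z>\sqrt{3/2}$ | complete | $\Phi(z)$, optimal |
| This paper | $\frac12\log_2P+\omega(1)$, optimal | complete | $1$ |
| This paper | unrestricted | $\mathbb Z_s^d$, $d\ge3$ | $\sqrt{d/(d-1)}$, optimal |

*Table I. Bandwidth cost $W$ of SYRK when $n_2\sqrt P=o(n_1)$. The schemes of [5], [7], [8] were designed for other computations and are applied here to SYRK.*

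## II. Related Work

Beaumont et al. [2] introduced triangle blocks to obtain an optimal sequential SYRK algorithm. Al Daas et al. [3] proved tight parallel bounds for SYRK, and Agullo et al. [6] used triangle blocks for parallel SYMM. The paper [1] covers all three computations and observes that every Steiner $(v,r,2)$ system gives a triangle block partition. Its parallel algorithms use only affine planes, and our starting point is the freedom to choose a much smaller $r$. The symmetric block cyclic distribution [5] is essentially the case $r=2$. The lower bounds in these works do not depend on the number of messages or on the network.

Related distributions arise in all-pairs computations. Lippert et al. [7] bring all pairs together by cyclic shifts. They show that about $\sqrt P$ shifts of one array are necessary, and that about $\sqrt{2P}$ suffice with only two strides. Kleinheksel and Somani [8] use cyclic quorums, which are optimal for Singer difference sets.

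Bruck et al. [9] study the tradeoff between rounds and bandwidth for All-to-All. Solomonik et al. [11] derive synchronization tradeoffs from long dependency paths, which the present computations do not have. Ballard et al. [12] derive asymptotic contention bounds from the expansion of a network. The loss we prove is of a different kind, since it occurs on every bounded-degree network, including expanders.

Several of our tools are classical. Counting vertices minus edges in a forest is the idea behind Hunter's bound on the probability of a union [13]. We assemble distributions with Wilson's decomposition theorem [14]. On the torus we connect many points cheaply through a sparse family of lines, in the manner of Few [15].

## III. Preliminaries

### A. Symmetric Computations and Conventional Algorithms

The computations are SYRK ($\mathbf C\mathrel{+}=\mathbf A\mathbf A^T$, $m=1$), SYR2K ($\mathbf C\mathrel{+}=\mathbf A\mathbf B^T+\mathbf B\mathbf A^T$, $m=2$) and SYMM ($\mathbf C\mathrel{+}=\mathbf A\mathbf B$ with $\mathbf A$ symmetric, $m=2$). Iteration $(i,j,k)$, with $i\ge j$, involves entry $(i,j)$ of the symmetric matrix and entries $(i,k)$ and $(j,k)$ of each non-symmetric matrix.

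Asymptotic statements refer to $P\to\infty$. Throughout, we assume $n_1^2/P\to\infty$ and $n_1n_2/P\to\infty$, so that rounding is negligible.

**Definition 1.** An algorithm is *conventional* if it follows a fixed schedule with the following properties.

1. Each iteration is performed atomically by one processor.
2. Messages contain only input entries and partial sums of output entries.
3. Each entry of the non-symmetric matrices, and of the lower triangle of the symmetric matrix, has one owner. Inputs start only at their owners, and outputs end at their owners.
4. Each processor owns at most $(1+o(1))n_1n_2/P$ entries of each non-symmetric matrix.

It is *balanced* if, in addition, each processor has at most a fraction $(1+o(1))/P$ of the symmetric matrix and of the iterations.

All algorithms below are conventional. The lower bounds do not require balance, and the algorithms we construct are balanced.

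### B. Computation Model

Local memory is unlimited. In a *round*, each processor sends at most one message and receives at most one. A message contains only data that its sender had at the start of the round. A *network* is a graph whose links are the pairs of processors allowed to exchange messages, and it is complete unless stated otherwise. A forwarded word counts as received and sent at each intermediate processor.

We divide the traffic into *phases* according to the matrix being moved. The *symmetric phase* moves the symmetric matrix, and the *row phases* move the others. SYRK and SYR2K have one row phase, which concerns $N=mn_1n_2$ distinct words. SYMM has two, for $\mathbf B$ and for $\mathbf C$, each with $N=n_1n_2$.

The *cost* of a phase is the maximum, over processors, of the larger of the numbers of words sent and received. The bandwidth cost $W$ is the sum of the phase costs, just as the costs of successive collectives are added in [1]. Our bounds on an individual phase remain valid if phases overlap in time.

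A phase that reduces partial sums can be read backwards. If we discard unused partial sums and reverse all messages, it copies each output entry from its owner to every processor that contributes to it. Conversely, a copying schedule with redundant deliveries removed reverses into a reduction. Reversal preserves rounds, links and cost. We therefore describe every phase as copying words from their owners. A processor *holds* a word if it owns or receives it.

Let
$$p_1=\left(\frac{n_1P}{mn_2}\right)^{2/3},\qquad p_2=\frac P{p_1},\qquad W_3=\frac32\left(\frac{mn_1^2n_2}{P}\right)^{2/3}.$$
The *2D regime* is $n_2\sqrt P=o(n_1)$. The *3D regime* is $p_1,p_2\to\infty$, and it includes $n_1=n_2$. The optimal costs found in [1] for these regimes are $W_2$ and $W_3$, to leading order.

### C. Fundamental Results

**Lemma 1** ([9], [10]). *An All-Gather among $g$ processors that each start with at most $h$ words can be performed in $\lceil\log_2g\rceil$ rounds with cost at most $(g-1)h$. The same holds for the reverse operation, Reduce-Scatter.*

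**Theorem 1** (Wilson [14]). *Let $H$ be a simple graph with at least one edge. For every sufficiently large $v\equiv1\pmod{2|E(H)|}$, the edges of $K_v$ can be partitioned into copies of $H$.*

We also use König's theorem that an $r$-regular bipartite graph is a union of $r$ perfect matchings. Finally, free groups are residually finite: any finite set of distinct elements remains distinct in some finite quotient [16].

## IV. Lower Bound Results

### A. Counting the Pairs That Meet

Fix a row phase. Two words *meet* if some processor holds both. Let $\mu$ be the number of ordered pairs of words that meet. We include words from different columns, although they are never multiplied. This lets the argument cover algorithms that route different columns differently.

For $i>j$, let $t_{ij}$ be the number of processors that perform an iteration $(i,j,k)$ for some $k$. The *replication* $\tau\ge1$ is the average of the $t_{ij}$.

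**Lemma 2.** *The symmetric phase moves at least $(\tau-1)n_1(n_1-1)/2$ words in total and takes at least $\log_2\tau$ rounds. In every row phase,*
$$\mu\ge\left(1-\frac1{n_1}\right)\frac{N^2}{\tau}.$$

*Proof.* Entry $(i,j)$ must be held by $t_{ij}$ processors, so it is transmitted at least $t_{ij}-1$ times. Its number of holders at most doubles in a round, and some $t_{ij}$ is at least $\tau$.

Each row index accounts for $N/n_1$ words of the row phase. Fix $i>j$, and suppose processor $p$ performs $(i,j,k)$ for a fraction $\theta_p$ of the columns $k$. It holds all words of rows $i$ and $j$ in those columns. The column sets of different processors are disjoint, so at least
$$\sum_p\left(\frac{\theta_pN}{n_1}\right)^2\ge\frac{N^2}{n_1^2t_{ij}}$$
pairs consisting of a word of row $i$ and a word of row $j$ meet. Sum over $i>j$, count both orders, and use the convexity of $1/t$. ∎

Now take any multigraph on the processors, and assign each message of the phase to an edge joining its sender and receiver. For a word $u$, let $T_u$ be the following subgraph. Its vertices are the holders of $u$. For each holder other than the owner, it contains the edge through which that holder first receives $u$. Then $T_u$ is a tree. Let $h_p$ and $h_e$ be the numbers of these trees that contain processor $p$ and edge $e$, respectively.

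**Lemma 3.** $\displaystyle\mu\le\sum_ph_p^2-\sum_eh_e^2.$

*Proof.* For words $u$ and $u'$, the intersection $T_u\cap T_{u'}$ is a forest. Its number of vertices minus its number of edges is at least $1$ if the words meet, and is $0$ otherwise. Summed over all ordered pairs $(u,u')$, this difference equals $\sum_ph_p^2-\sum_eh_e^2$. ∎

Without the sum over edges, these lemmas recover the leading terms $W_2$ and $W_3$. That sum accounts for pairs seen at both ends of a message or link.

### B. Key Optimization Problem

For a nonnegative summable sequence $x$, write
$$Q(x)=\Big(\sum_jx_j\Big)^2-\sum_jx_j^2=2\sum_{i<j}x_ix_j.$$
For $k\ge1$, let $z_k=2^k/\sqrt{k^2+k+2/3}$. These numbers increase from $z_1=\sqrt{3/2}$ to infinity.

**Lemma 4.** *For $z>0$, consider the problem*
$$\min\sum_{j\ge1}x_j\quad\text{such that}\quad Q(x)\ge1,\qquad0\le x_j\le z2^{-j}\ \text{ for all }j\ge1.$$
*It is feasible exactly when $z\ge\sqrt{3/2}$. In that case there is a $\sigma>0$ such that $x_j=\min(\sigma,z2^{-j})$ is optimal and has $Q(x)=1$. For $z_k\le z\le z_{k+1}$, the optimal value $\Phi(z)$ is the positive solution $w$ of*
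$$(k-1)w^2+2yw=k+\left(1+\frac k3\right)y^2,\qquad y=z2^{-k}.\tag{1}$$

*Proof.* The function $Q$ is nondecreasing in each variable. It equals $2z^2/3$ when every variable is at its upper bound, which gives the feasibility condition.

For $0\le\sigma\le z/2$, let $x^\sigma_j=\min(\sigma,z2^{-j})$. As $\sigma$ grows, $\sum_jx_j^\sigma$ increases continuously from $0$ to $z$, and $Q(x^\sigma)$ increases continuously from $0$ to $2z^2/3$. Both increases are strict.

Let $x$ satisfy the bounds on the variables, and choose $\sigma$ so that $x$ and $x^\sigma$ have the same sum. Then
$$\sum_jx_j^2-\sum_j(x_j^\sigma)^2\ge2\sum_jx_j^\sigma(x_j-x_j^\sigma)=2\sum_j(x_j^\sigma-\sigma)(x_j-x_j^\sigma)\ge0.$$
The last step holds because $x_j^\sigma<\sigma$ implies $x_j\le z2^{-j}=x_j^\sigma$. Hence $Q(x^\sigma)\ge Q(x)$, and the optimum is the $x^\sigma$ with $Q(x^\sigma)=1$.

At $\sigma=z2^{-k}$ we have $Q(x^\sigma)=\sigma^2(k^2+k+2/3)=(z/z_k)^2$. So for $z_k\le z\le z_{k+1}$, the optimal $\sigma$ lies in $[y/2,y]$. The first $k$ variables then equal $\sigma$, and the rest have sum $y$ and sum of squares $y^2/3$. Therefore $w=k\sigma+y$ and $w^2-(w-y)^2/k-y^2/3=1$, which is (1). ∎

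It follows that $\Phi$ is continuous, nonincreasing and greater than $1$. On the first interval, $\Phi(z)=1/z+z/3$. At the breakpoints, $\Phi(z_k)=(k+1)/\sqrt{k^2+k+2/3}$, and hence
$$\Phi(z)=1+\frac{1+o(1)}{2\log_2z}\qquad(z\to\infty).$$
We set $\Phi(\infty)=1$.

In the application, $x_j$ is the normalized size of the $j$th message from the end that a processor receives. The upper bounds express that held data can at most double in a round. The constraint on $Q$ comes from Lemma 3.

### C. Communication Lower Bounds

In this subsection we fix a row phase of an algorithm with $\tau=o(P)$ and put $U=N/\sqrt{\tau P}$. Let $h_0$ be the largest number of words of the phase that a processor owns. Then $h_0=(1+o(1))N/P=o(U)$, and Lemma 2 gives $\mu/P\ge(1-o(1))U^2$.

**Theorem 2.** *Suppose $\tau=o(P)$, the row phase has at most $L$ rounds, and $2^L\sqrt{\tau/P}\to z\in[0,\infty]$. Then $z\ge\sqrt{3/2}$, and some processor receives at least $(\Phi(z)-o(1))U$ words in the phase.*

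*Proof.* Apply Lemma 3 with a separate edge for each message, and group the edges by receiver. Let $a_{p,t}$ be the number of words that $p$ first obtains in round $t$. Some processor $p$ satisfies
$$\Big(h_0+\sum_ta_{p,t}\Big)^2-\sum_ta_{p,t}^2\ge\frac\mu P\ge(1-o(1))U^2.\tag{2}$$
In particular $\sum_ta_{p,t}\ge(1-o(1))U$, which settles the case $z=\infty$.

Let $z$ be finite. By induction, no processor holds more than $2^th_0$ words after $t$ rounds, so $a_{p,t}\le2^{t-1}h_0$. Put $x_j=a_{p,L+1-j}/U$ for $j\le L$, and $x_j=0$ for $j>L$. Then
$$x_j\le2^{-j}\cdot\frac{2^Lh_0}{U},\qquad\frac{2^Lh_0}{U}\to z.$$
The sum of the $x_j$ is bounded and $h_0=o(U)$, so (2) gives $Q(x)\ge1-o(1)$. After scaling by $1+o(1)$, the sequence $x$ is feasible in Lemma 4 with parameter $z+o(1)$. Both claims follow from that lemma and the continuity of $\Phi$. ∎

**Theorem 3.** *Suppose $\tau=o(P)$ and the network has at most $\delta P$ links, for a fixed $\delta\ge2$. Then some processor receives at least $\big(\sqrt{\delta/(\delta-1)}-o(1)\big)U$ words in the row phase.*

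*Proof.* Apply Lemma 3 with the links as edges. Let $r_p$ be the number of words that $p$ holds but does not own. Put $w=\max_pr_p$ and $R=\sum_pr_p\le Pw$.

Each first reception contributes one tree edge, so $\sum_eh_e=R$. By Cauchy–Schwarz, $\sum_eh_e^2\ge R^2/(\delta P)$. Since $h_p\le r_p+h_0$,
$$\mu\le wR-\frac{R^2}{\delta P}+2Pwh_0+Ph_0^2.$$
Because $\delta\ge2$, the right side is nondecreasing in $R$ on $[0,Pw]$. Therefore
$$\frac\mu P\le\Big(1-\frac1\delta\Big)w^2+2wh_0+h_0^2.$$
The claim follows from $\mu/P\ge(1-o(1))U^2$ and $h_0=o(U)$. ∎

### D. A Lower Bound for the Affine Distribution

The 2D algorithms of [1] use $P=c(c+1)$ processors and $c^2$ equal row blocks. Row block $i$ is needed by a set $Q_i$ of $c+1$ processors, and two processors lie together in at most one $Q_i$. We show that better routing alone cannot adapt this distribution to few rounds or few links.

**Theorem 4.** *Assign the iterations according to the affine distribution. Let $k\ge0$ be an integer such that every processor has at most $c/2$ others within network distance $2k$. Then every row phase costs at least $(k/2)N/\sqrt P$.*

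*Proof.* There are $Pc$ pairs $(i,p)$ with $p\in Q_i$. Call such a pair *isolated* if no other member of $Q_i$ is within distance $2k$ of $p$. Two processors determine at most one $i$, so at most $Pc/2$ pairs are not isolated.

Let $u$ be a word of row block $i$. Its tree $T_u$ contains $Q_i$. If $(i,p)$ is isolated, then $T_u$ has at least $k$ edges in the ball of radius $k$ around $p$. For fixed $i$, these balls are disjoint. The total traffic is thus at least $(N/c^2)\cdot k\cdot Pc/2$. Divide by $P$ and use $c\le\sqrt P$. ∎

A phase with $L$ rounds uses a network of maximum degree at most $2L$, so we may take $k=\lfloor\log(c/2)/(2\log(2L))\rfloor$. With $L=O(\log P)$, the affine distribution therefore loses a factor $\Omega(\log P/\log\log P)$. Keeping the loss bounded requires $L=P^{\Omega(1)}$. On a $d$-dimensional torus, a ball of radius $2k$ has at most $(4k+1)^d$ vertices, so the loss is $\Omega(P^{1/(2d)})$ for every placement of the processors.

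## V. Algorithms with Few Messages

The algorithms of this section and the next have no symmetric phase. We split the row indices into nearly equal row blocks, which also divides the symmetric matrix into blocks. The owner of a symmetric entry performs all of its iterations. It is then enough to give one row phase that delivers row blocks $i$ and $j$ to every processor owning part of block $(i,j)$. For SYMM, this phase is run forwards for $\mathbf B$ and backwards for $\mathbf C$.

### A. Steiner Systems with Small Sets

We begin with a simple construction that applies at moderate $P$. A Steiner $(v,r,2)$ system is a family of $r$-element sets on $v$ points in which every two points lie in exactly one set.

**Theorem 5.** *Suppose a Steiner $(v,r,2)$ system exists with $v-1=gr(r-1)$ for an integer $g$. Let $P=vg$, and assume $P$ divides $n_1$. Then there is a balanced algorithm in which each row phase has $r-1+\lceil\log_2g\rceil$ rounds and cost*
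$$(rg-1)\frac NP<\sqrt{\frac r{r-1}}\,\frac N{\sqrt P}.$$

*Proof.* The system has $vg$ sets, and each point lies in $gr$ of them. Identify points with row blocks and sets with processors. Each processor owns the $\binom r2$ off-diagonal blocks given by its set.

Replace each point by $g$ copies, and give each copy $r$ of the point's incidences. The incidence graph between copies and processors is $r$-regular, so it splits into perfect matchings $M_0,\dots,M_{r-1}$. Use $M_0$ to attach each copy to a processor.

The $g$ processors attached to copies of $i$ share row block $i$ and diagonal block $(i,i)$ evenly. They first All-Gather the row block. Then, for $t=1,\dots,r-1$, the processor attached to a copy sends that row block to the copy's partner in $M_t$. Every processor now holds the $r$ row blocks of its set.

The cost is $(g-1)N/P+(r-1)gN/P$. The stated inequality follows from $P>g^2r(r-1)$. ∎

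The lines of the projective space $\mathbb P^4(\mathbb F_c)$ form such a system, with $r=c+1$ and $g=c^2+1$. Table II lists some instances.

| $c$ | $P$ | Rounds | Cost divided by $N/\sqrt P$ |
|---|---|---|---|
| 2 | 155 | 5 | 1.12 |
| 3 | 1,210 | 7 | 1.12 |
| 5 | 20,306 | 10 | 1.09 |
| 7 | 140,050 | 13 | 1.07 |

*Table II. One row phase of Theorem 5 for $\mathbb P^4(\mathbb F_c)$.*

### B. Exchange Patterns

Theorem 5 does not attain $\Phi$, because its All-Gather rounds create no new pairs of row blocks. To attain $\Phi$, we construct exchanges with prescribed message sizes in which every received block forms a new pair with every block already held.

Let $a_1,\dots,a_J$ be positive integers. Put $r_t=1+a_1+\dots+a_t$, with $r_0=1$, and assume $a_t\le r_{t-1}$ for all $t$. Define
$$\eta=\sum_{t=1}^Ja_tr_{t-1}=\frac12\Big(r_J^2-1-\sum_{t=1}^Ja_t^2\Big).\tag{3}$$

**Lemma 5.** *There are a finite set $G$, a $2\eta$-regular simple graph $H$ on $G$, and a $J$-round schedule on processors indexed by $G$, with the following properties.*

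1. *Processor $x$ starts with a block labeled $x$. In round $t$ it sends and receives at most $a_t$ blocks.*
2. *The edges of $H$ can be divided among the processors, $\eta$ to each, so that every processor finally holds both endpoints of each of its edges.*

*Proof.* Work first in the free group on $\gamma_1,\dots,\gamma_J$. Let $D_0=\{1\}$. For each $t$, choose $E_t\subseteq D_{t-1}$ with $|E_t|=a_t$, and put $D_t=D_{t-1}\cup\gamma_tE_t$. Then $|D_t|=r_t$. Let
$$S=\{u^{-1}\gamma_tu'\;:\;1\le t\le J,\ u\in D_{t-1},\ u'\in E_t\}.$$
In the reduced word $u^{-1}\gamma_tu'$, the generator of largest index is $\gamma_t$. It occurs exactly once, with exponent $+1$. The word therefore determines $(t,u,u')$, so $|S|=\eta$. For the same reason, $S$, $S^{-1}$ and $\{1\}$ are disjoint.

Let $G$ be a finite quotient in which these $2\eta+1$ elements remain distinct. Let $H$ have the edges $\{y,ys\}$ for $y\in G$ and $s\in S$. Distinct pairs $(y,s)$ give distinct edges, so $H$ is simple and $2\eta$-regular.

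In round $t$, processor $x$ receives the blocks $x\gamma_tE_t$ from processor $x\gamma_t$. By induction, the sender holds these blocks, and afterwards $x$ holds $xD_t$. The map $x\mapsto x\gamma_t$ is a permutation, so each processor also sends one message.

For $s=u^{-1}\gamma_tu'$, give the edge $\{y,ys\}$ to processor $x=yu^{-1}$. Its endpoints $xu$ and $x\gamma_tu'$ lie in $xD_J$. Every processor gets one edge for each $s\in S$. ∎

### C. Data Distribution and Algorithm

Fix a pattern from Lemma 5. Let $v$ be the largest integer with $v\equiv1\pmod{2\eta|G|}$ and $v(v-1)\le2\eta P$. For large $P$, Theorem 1 partitions $K_v$ into copies of $H$. We describe each copy by an injection $\pi:G\to\{1,\dots,v\}$. Every vertex lies in $g=(v-1)/(2\eta)$ copies, and
$$v=(1+o(1))\sqrt{2\eta P},\qquad g\le\sqrt{P/(2\eta)}.\tag{4}$$

We use $v$ row blocks and one processor $(\pi,x)$ for each copy $\pi$ and each $x\in G$. This makes $vg=(1-o(1))P$ active processors, and the rest stay idle.

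Row block $i$ and diagonal block $(i,i)$ are shared evenly by the $g$ processors with $\pi(x)=i$. For each edge $\{y,y'\}$ given to $x$ in Lemma 5, processor $(\pi,x)$ owns the off-diagonal block with indices $\pi(y)$ and $\pi(y')$. Every off-diagonal block has one owner and every active processor has $\eta$ of them, so the distribution is balanced.

> **Algorithm 1.** Row phase on processor $(\pi,x)$
>
> 1. All-Gather row block $\pi(x)$ among its $g$ owners.
> 2. For $t=1,\dots,J$, perform the following in one round:
>    - send the row blocks $\pi(xE_t)$ to processor $(\pi,x\gamma_t^{-1})$;
>    - receive the row blocks $\pi(x\gamma_tE_t)$ from processor $(\pi,x\gamma_t)$.

### D. Cost Analysis

**Theorem 6.** *Suppose $2^L/\sqrt P\to z$ with $\sqrt{3/2}<z\le\infty$. There are balanced algorithms with no symmetric phase in which each row phase has at most $L$ rounds and costs at most $(\Phi(z)+o(1))N/\sqrt P$. No arithmetic condition on $P$ is needed.*

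*Proof.* For a fixed pattern, Algorithm 1 takes $\lceil\log_2g\rceil+J$ rounds. This is at most $L$ when $2^Jg\le2^L$. By (4), that holds for large $P$ provided
$$2^J/\sqrt{2\eta}<z.\tag{5}$$
Up to rounding, the All-Gather costs at most one row block and the other rounds cost $r_J-1$ row blocks. The cost is therefore at most
$$(1+o(1))\frac{r_JN}{v}=\Big(\frac{r_J}{\sqrt{2\eta}}+o(1)\Big)\frac N{\sqrt P}.\tag{6}$$

Fix $z'$ with $\sqrt{3/2}\le z'<z$, and let $\sigma$ be the value given by Lemma 4 for $z'$. For large $J$, set
$$\varepsilon=z'2^{-J},\qquad a_t=\min\big(\lfloor\sigma/\varepsilon\rfloor,\,2^{t-1}\big).$$
These integers double until they reach a constant value, so $a_t\le r_{t-1}$.

As $J\to\infty$, the quantity $\varepsilon a_{J+1-j}$ tends to $\min(\sigma,z'2^{-j})$, and it never exceeds $z'2^{-j}$. Dominated convergence and (3) give $\varepsilon r_J\to\Phi(z')$ and $2\eta\varepsilon^2\to1$. Hence
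$$\frac{2^J}{\sqrt{2\eta}}\to z',\qquad\frac{r_J}{\sqrt{2\eta}}\to\Phi(z').$$
Since $\Phi(z')\to\Phi(z)$ as $z'\to z$, there are fixed patterns that satisfy (5) and bring the constant in (6) arbitrarily close to $\Phi(z)$. Letting the pattern change sufficiently slowly with $P$ completes the proof. ∎

## VI. Algorithms for Torus Networks

The torus $\mathbb Z_s^d$ has $P=s^d$ processors and $dP$ links. The proof of Theorem 3 suggests using all links equally and letting most pairs of words meet in a single connected piece. We do this by sending one row block through each processor in each of the $d$ directions.

### A. Data Distribution

**Lemma 6.** *Let $d\ge3$, and let $q\ge d$ be prime. There are maps $f_1,\dots,f_d:(\mathbb F_q^2)^d\to\mathbb F_q^d$ such that $f_i$ does not depend on the $i$th coordinate, and $(f_i,f_{i'})$ is a bijection onto $\mathbb F_q^d\times\mathbb F_q^d$ whenever $i\ne i'$.*

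*Proof.* Write the $j$th coordinate of $\xi$ as $(\alpha_j,\beta_j)$, and let $j^-$ be the cyclic predecessor of $j$ in $\{1,\dots,d\}$. Define
$$f_i(\xi)_j=(j-i)\,\alpha_j+(j^--i)\,\beta_{j^-}.$$
The coefficients of $\alpha_i$ and $\beta_i$ in $f_i$ vanish. For each $j$, the linear map from $(\alpha_j,\beta_{j^-})$ to $(f_i(\xi)_j,f_{i'}(\xi)_j)$ has determinant $(i-i')(j-j^-)\ne0$. These $d$ pairs of variables partition the $2d$ variables. ∎

Fix $d\ge3$ and a large $v$ for which Theorem 1 partitions $K_v$ into copies of $K_d$. Write each copy as an ordered $d$-tuple, and add the $v$ constant tuples $(x,\dots,x)$. Let $K$ be the least integer such that $K^d$ is at least the number of tuples. Then
$$\frac{d(d-1)K^d}{v^2}\to1\qquad(v\to\infty).\tag{7}$$

Keep $v$ fixed as $s\to\infty$. Let $q$ be the largest prime with $Kq^2\le s$. By the prime number theorem, $q^2=(1-o(1))s/K$. Place disjoint cubes of side $q^2$ in the torus, one for each tuple. In each cube, identify the range of every coordinate with $\mathbb F_q^2$ in any way.

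Use $vq^d$ row blocks, indexed by $(x,y)\in\{1,\dots,v\}\times\mathbb F_q^d$. In a row phase, the largest has
$$b=\Big(\frac{K^{d/2}}v+o(1)\Big)\frac N{\sqrt P}\tag{8}$$
words. The processor at position $\xi$ in the cube of $(x_1,\dots,x_d)$ is to receive the row blocks
$$(x_1,f_1(\xi)),\ \dots,\ (x_d,f_d(\xi)).$$
Call a full axis-parallel line of a cube a *segment*. By Lemma 6, the $i$th of these row blocks is constant along every segment in direction $i$. We say that the segment *needs* that row block.

Consider row blocks $(x,y)$ and $(x',y')$. If $x\ne x'$, exactly one tuple contains both $x$ and $x'$. By Lemma 6, exactly one processor in its cube receives both row blocks, and it owns the corresponding symmetric block. If $x=x'$, fix an order of $y,y'$ and use the processor with $(f_1,f_2)(\xi)=(y,y')$ in the cube of $(x,\dots,x)$.

Each processor owns at most $\binom d2$ symmetric blocks. Its fraction of the symmetric matrix and of the iterations is therefore at most
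$$\Big(\frac{d(d-1)K^d}{v^2}+o(1)\Big)\frac1P.\tag{9}$$
The non-symmetric matrices may have any even distribution.

### B. Routing and Cost Analysis

Each word must reach many scattered segments. A separate route from its owner to each segment could cost as much as the traffic along the segments themselves. We avoid this by first broadcasting the word over a sparse grid.

**Theorem 7.** *Fix $d\ge3$. On $\mathbb Z_s^d$ there are balanced algorithms with no symmetric phase in which each row phase costs at most $\big(\sqrt{d/(d-1)}+o(1)\big)N/\sqrt P$.*

*Proof.* We first keep $v$ fixed. Implied constants may depend on $d$ and $v$.

Let $\lambda=\lceil s^{5/6}\rceil$. Let $\Gamma$ be the set of points of $\{0,\dots,s-1\}^d$ with at least $d-1$ coordinates divisible by $\lambda$. It is connected, and $|\Gamma|=O(P\lambda^{1-d})$. For every point $y$, fix a path $\rho(y)$ from $y$ to $\Gamma$ of length at most $d\lambda$.

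For each word, choose a uniform shift $\zeta\in\mathbb Z_s^d$, and choose a uniform *entry point* on every segment that needs the word. All choices are independent. The *connector* of a point $y$ is the path $\zeta+\rho(y-\zeta)$, which joins $y$ to $\zeta+\Gamma$. Route the word as follows:

1. along the connector of its owner to $\zeta+\Gamma$;
2. over a spanning tree of $\zeta+\Gamma$;
3. along the connector of each entry point to that point;
4. from each entry point to both ends of its segment.

We bound the expected numbers of words that a fixed processor $p$ sends and receives.

*Step 2.* A word visits $p$ with probability $|\Gamma|/P$, and then causes at most $2d$ sends. Since $N=O(bs^{d/2})$, the expectation is
$$O(N\lambda^{1-d})=O\big(bs^{(5-2d)/6}\big)=O\big(bs^{-1/6}\big).$$
This is where $d\ge3$ is needed.

*Steps 1 and 3.* Let $\varphi(u)$ be the probability that the connector of $y$ contains $y+u$. It does not depend on $y$, because $y-\zeta$ is uniform. Also $\sum_u\varphi(u)\le d\lambda+1$. A point $y$ lies on at most $d$ segments, so it is chosen as an entry point at most $db/q^2=O(b/s)$ times in expectation. It also owns $O(N/P)=O(b/s)$ words. Entry points are independent of shifts, so the expected number of connectors through $p$ is at most
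$$O(b/s)\sum_y\varphi(p-y)=O(b\lambda/s)=O\big(bs^{-1/6}\big).$$

*Step 4.* At most $db$ pairs of a word and a segment involve $p$. For each pair, $p$ receives at most one copy. It sends at most one copy, or two if it is the entry point, which has probability $q^{-2}$.

Thus both expectations are at most $(d+O(s^{-1/6}))b$. Now discard redundant deliveries, which can only lower the counts. Each count becomes a sum of independent contributions from the words, and each contribution lies in $[0,2d]$.

By the Chernoff bound, a count exceeds its expectation by more than $b^{2/3}$ with probability at most $\exp(-\Omega(b^{1/3}))$. There are $2P$ counts, and $b=\Omega(\sqrt P)$. For large $s$, some choice of routes therefore has cost at most $(d+o(1))b$. We fix that choice.

By (8), the cost is at most $(dK^{d/2}/v+o(1))N/\sqrt P$. Finally, let $v$ grow sufficiently slowly with $s$. By (7), the constant tends to $\sqrt{d/(d-1)}$, and the fraction (9) becomes $(1+o(1))/P$. ∎

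### C. Two-Dimensional Tori

For $d=2$ we use the torus analogue of the two-stride scheme of [7]. Consider $\mathbb Z_{s_1}\times\mathbb Z_{s_2}$ with $s_1,s_2\to\infty$, and assume $P=s_1s_2$ divides $n_1$. Give each processor one row block. Shift one copy of it $\lfloor s_1/2\rfloor$ times in the first direction, and another $s_2-1$ times in the second.

Any two processors can be ordered as $(x,y),(x',y')$ with $x'-x\in\{0,\dots,\lfloor s_1/2\rfloor\}$ modulo $s_1$. Their row blocks meet at $(x',y)$, which owns the corresponding symmetric block. Each processor owns at most $(\lfloor s_1/2\rfloor+1)s_2$ such blocks, so the algorithm is balanced.

A row phase costs less than $(s_1/2+s_2)N/P$. For $s_1=2s_2$ this is $\sqrt2\,N/\sqrt P$, which matches Theorem 3 with $\tau=1$. For a square torus it is $\frac32N/\sqrt P$.

## VII. Optimality of the Algorithms

### A. The 2D Regime

**Corollary 8.** *Consider conventional algorithms for SYRK, SYR2K or SYMM with $n_2\sqrt P=o(n_1)$.*

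1. *Limit each row phase to $L$ rounds, where $2^L/\sqrt P\to z$. The minimum bandwidth cost is $(\Phi(z)+o(1))W_2$ if $z>\sqrt{3/2}$, and it is $\omega(W_2)$ if $z<\sqrt{3/2}$.*
2. *Cost $(1+o(1))W_2$ is attainable with $L$ rounds per row phase if and only if $L-\frac12\log_2P\to\infty$.*
3. *On any network with at most $\delta P$ links, for fixed $\delta\ge2$, the cost is at least $\big(\sqrt{\delta/(\delta-1)}-o(1)\big)W_2$.*
4. *On $\mathbb Z_s^d$, for fixed $d\ge3$, the minimum cost is $\big(\sqrt{d/(d-1)}+o(1)\big)W_2$.*

*For SYRK and SYR2K, these statements also hold with $L$ the total number of rounds and with the cost defined as the largest number of words that any processor receives.*

*Proof.* For the lower bounds, it suffices to consider subsequences on which the cost is $O(W_2)$. Under either definition of cost, the total traffic is then $O(PW_2)$. Lemma 2 gives $\tau-1=O(n_2\sqrt P/n_1)=o(1)$. Apply Theorem 2 or Theorem 3 to each row phase, and note that the values of $N$ sum to $mn_1n_2$.

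For part 2, suppose $L-\frac12\log_2P$ does not tend to infinity. Then $2^L/\sqrt P$ has a finite limit $z$ along some subsequence. By Theorem 2, $z\ge\sqrt{3/2}$ and the ratio to $W_2$ there is at least $\Phi(z)-o(1)$, where $\Phi(z)>1$.

The upper bounds are Theorems 6 and 7. For the final statement, SYRK and SYR2K have only one row phase, the lower bounds count words received in it, and the algorithms have no other traffic. ∎

### B. The 3D Regime

**Corollary 9.** *Consider conventional algorithms for SYRK, SYR2K or SYMM with $p_1,p_2\to\infty$, and let $W$ be the sum of the phase costs.*

1. *For any $\ell\to\infty$, there are balanced algorithms with $W=(1+o(1))W_3$ that use at most $\frac12\log_2p_1+\ell$ rounds per row phase and at most $\lceil\log_2p_2\rceil$ rounds in the symmetric phase.*
2. *If $W=(1+o(1))W_3$, then each row phase takes $\frac12\log_2p_1+\omega(1)$ rounds, and the symmetric phase takes at least $\log_2p_2-o(1)$ rounds.*
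3. *On any network with at most $\delta P$ links, for fixed $\delta\ge2$, we have $W\ge\big((\delta/(\delta-1))^{1/3}-o(1)\big)W_3$.*

*Proof.* For part 1 we use the layering of [1], [3]. Form $\lfloor p_2\rfloor$ layers of $\lfloor p_1\rfloor$ processors, and divide the columns evenly among the layers. Rounding is negligible, because $n_2/p_2=(n_1^2n_2/(m^2P))^{1/3}\to\infty$.

In every layer, run the same algorithm from Theorem 6 with $z=\infty$. The row phases together cost at most
$$(1+o(1))\frac{mn_1n_2}{p_2\sqrt{p_1}}=\Big(\frac23+o(1)\Big)W_3.$$
Corresponding processors in different layers share their symmetric blocks evenly, and they All-Gather or Reduce-Scatter them by Lemma 1. This costs $(1+o(1))n_1^2/(2p_1)=(\frac13+o(1))W_3$.

For the lower bounds, we may assume $W=O(W_3)$. Write $\tau=\theta p_2$. By Lemma 2, $\theta=O(1)$ and the symmetric phase costs at least $(\theta/3-o(1))W_3$. In particular $\tau=o(P)$.

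Suppose every row phase costs at least $(\kappa-o(1))N/\sqrt{\tau P}$. Then, by the inequality of arithmetic and geometric means,
$$\frac W{W_3}\ge\frac{2(\kappa-o(1))\theta^{-1/2}+\theta}{3}-o(1)\ge\kappa^{2/3}-o(1).\tag{10}$$
Theorem 3 supplies $\kappa=\sqrt{\delta/(\delta-1)}$, which proves part 3.

By (2), the value $\kappa=1$ is always valid. If $W=(1+o(1))W_3$, then (10) forces $\theta\to1$, and every row phase must cost $(1+o(1))N/\sqrt{\tau P}$. Since $\Phi(z)>1$ for finite $z$, Theorem 2 shows that the number of rounds $L$ of each row phase satisfies $2^L/\sqrt{p_1}\to\infty$. The bound for the symmetric phase follows from Lemma 2. ∎

## VIII. Conclusion

For conventional algorithms in the 2D and 3D regimes, the full bandwidth saving from symmetry is compatible with logarithmic latency. In our cost model it cannot be obtained on any bounded-degree network. In the 2D regime, a single inequality determines both the tradeoff between rounds and bandwidth and the optimal constant on equal-sided tori of dimension at least three.

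Several cases remain open. On the square two-dimensional torus, we only place the constant between $\sqrt2$ and $3/2$. We do not decide what happens at $z=\sqrt{3/2}$, and we have no algorithm that matches the network bound of Corollary 9. For SYMM, and in the 3D regime, our lower bounds on $W$ add the costs of the phases. They do not rule out a gain from running unevenly loaded phases at the same time.

Theorems 6 and 7 rely on Wilson's theorem and may require very large $P$. The explicit algorithms of Theorem 5 are the natural candidates for implementation.

## References

[1] H. Al Daas, G. Ballard, L. Grigori, S. Kumar, K. Rouse, and M. Vérité, "Communication lower bounds and optimal algorithms for symmetric matrix computations," *ACM Trans. Parallel Comput.*, 2025. arXiv:2409.11304.

[2] O. Beaumont, L. Eyraud-Dubois, J. Langou, and M. Vérité, "I/O-optimal algorithms for symmetric linear algebra kernels," in *Proc. SPAA*, 2022.

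[3] H. Al Daas, G. Ballard, L. Grigori, S. Kumar, and K. Rouse, "Parallel memory-independent communication bounds for SYRK," in *Proc. SPAA*, 2023.

[4] H. Al Daas, G. Ballard, L. Grigori, S. Kumar, and K. Rouse, "Tight memory-independent parallel matrix multiplication communication lower bounds," arXiv:2205.13407, 2022.

[5] O. Beaumont, P. Duchon, L. Eyraud-Dubois, J. Langou, and M. Vérité, "Symmetric block-cyclic distribution: Fewer communications leads to faster dense Cholesky factorization," in *Proc. SC*, 2022.

[6] E. Agullo et al., "On the arithmetic intensity of distributed-memory dense matrix multiplication involving a symmetric input matrix (SYMM)," in *Proc. IPDPS*, 2023.

[7] T. Lippert, A. Seyfried, A. Bode, and K. Schilling, "Hyper-systolic parallel computing," arXiv:hep-lat/9507021, 1995.

[8] C. J. Kleinheksel and A. K. Somani, "Scaling distributed all-pairs algorithms: Manage computation and limit data replication with quorums," arXiv:1608.05174, 2016.

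[9] J. Bruck, C.-T. Ho, S. Kipnis, E. Upfal, and D. Weathersby, "Efficient algorithms for all-to-all communications in multiport message-passing systems," *IEEE Trans. Parallel Distrib. Syst.*, vol. 8, no. 11, pp. 1143–1156, 1997.

[10] J. L. Träff, "Optimal, non-pipelined reduce-scatter and allreduce algorithms," arXiv:2410.14234, 2024.

[11] E. Solomonik, E. Carson, N. Knight, and J. Demmel, "Tradeoffs between synchronization, communication, and work in parallel linear algebra computations," Tech. Rep. UCB/EECS-2014-8, 2014.

[12] G. Ballard, J. Demmel, A. Gearhart, B. Lipshitz, Y. Oltchik, O. Schwartz, and S. Toledo, "Network topologies and inevitable contention," in *Proc. COMHPC*, 2016.

[13] D. Hunter, "An upper bound for the probability of a union," *J. Appl. Probab.*, vol. 13, pp. 597–603, 1976.

[14] R. M. Wilson, "Decompositions of complete graphs into subgraphs isomorphic to a given graph," in *Proc. Fifth British Combinatorial Conference*, Congr. Numer. XV, pp. 647–659, 1976.

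[15] L. Few, "The shortest path and the shortest road through $n$ points," *Mathematika*, vol. 2, pp. 141–144, 1955.

[16] R. C. Lyndon and P. E. Schupp, *Combinatorial Group Theory*. Springer, 1977.
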